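\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}

\title{A Sharp Threshold for Exact Semidefinite Convexification of Nonconvex Quadratic Programs: Two Quadratic Functions versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many quadratic functions on a polytope can be convexified simultaneously by semidefinite programming. For any two quadratic functions on any polytope, we show that the convex hull of their joint graph is second-order cone representable. In contrast, every polytope of dimension at least six carries three quadratic functions for which this convex hull has no semidefinite representation of any size. On the unit cube, the three functions are explicit quadratic forms with small integer coefficients. It follows that a three-dimensional space of Hessians suffices to make every semidefinite representable relaxation of a quadratic program inexact. It also follows that the convex envelope of a quadratic function, which is second-order cone representable on every polytope, need not be semidefinite representable once two convex quadratic constraints are added.
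\end{abstract}

\section{Introduction} \label{intro}

This paper concerns exact convex relaxations of the nonconvex quadratic program
\[
(QP) \qquad \ell^* = \min \left\{ x^T Q x + 2 c^T x : x \in S \right\},
\]
where $S \subset \R^n$ is a nonempty polytope, $Q$ is symmetric, and $c \in \R^n$. Y{\i}ld{\i}r{\i}m~\cite{Yil20} studied lifted relaxations of (QP) through the convex underestimators that they induce on $S$. He showed that the copositive relaxation induces the convex envelope of the objective function, and that so does the doubly nonnegative relaxation for problems in standard form with at most four variables. He also proposed extending this perspective to larger classes of nonconvex problems.

A lifted relaxation treats all quadratic functions at once, whereas a given problem may involve only a few of them. Let $q = (q_1,\ldots,q_k)$ be a vector of quadratic functions, and define its \emph{joint hull} by
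\begin{equation} \label{def_H}
H(S,q) = \conv \left\{ (x,q(x)) : x \in S \right\} \subset \R^n \times \R^k.
\end{equation}
For each $\lambda \in \R^k$, the function $x \mapsto \min\{\lambda^T y : (x,y) \in H(S,q)\}$ is the convex envelope of $\lambda^T q$ on $S$. A representation of $H(S,q)$ is therefore a single relaxation that yields the convex envelope of every linear combination of $q_1,\ldots,q_k$. The set $H(S,q)$ is always a linear image of the feasible region of the copositive relaxation~\cite{Bur09}. We ask for which $k$ semidefinite constraints suffice. Our contributions are the following.

\begin{enumerate}
\item For every polytope $S$ and $k \leq 2$, the set $H(S,q)$ is second-order cone representable (Corollary~\ref{two}).

\item For every polytope $S$ of dimension at least six, there are three quadratic functions such that $H(S,q)$ is not semidefinite representable (Theorem~\ref{main}). For $S = [0,1]^6$, one can take
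\begin{equation} \label{def_q}
\begin{aligned}
q_1(x) &= x_4^2 + x_5^2 + x_6^2, \\
q_2(x) &= x_1^2 + x_2^2 + x_3^2 + 2x_4^2 + 2x_5^2 + 2x_6^2 + x_2x_4 - 2x_2x_5 - x_3x_6, \\
q_3(x) &= 2\left(x_2x_6 + x_4x_6 - x_1x_5 - x_3x_4 - x_5x_6\right).
\end{aligned}
\end{equation}

\item On every such polytope, one fixed three-dimensional space of matrices $Q$ contains an inexact instance for each semidefinite representable relaxation in the family of~\cite{Yil20} (Corollary~\ref{cor_cones}).

\item There is a quadratic function whose convex envelope, on a set defined by variable bounds and two convex quadratic constraints, is not semidefinite representable. Moreover, the convex hull of the intersection of a box with three quadratic inequalities need not be semidefinite representable (Corollary~\ref{cor_qcqp}).
\end{enumerate}

We now discuss earlier work. Santana and Dey~\cite{SD20} proved that the convex hull of the solutions of one quadratic equation in a polytope is second-order cone representable, which settles the case $k = 1$. At the other extreme, suppose that $q$ consists of all products $x_ix_j$. Then $H(S,q)$ is semidefinite representable if $\dim S \leq 3$, by Anstreicher and Burer~\cite{AB10}. Scheiderer~\cite{Sch18} found the first convex semialgebraic sets without a semidefinite representation, and Bodirsky, Kummer, and Thom~\cite{BKT22} showed that the cone of $5 \times 5$ copositive matrices is one of them. By duality, their theorem gives a negative answer for $k = 10$ on a four-dimensional simplex. To the best of our knowledge, the values $2 \leq k \leq 9$ had not been settled.

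Joint hulls are the subject of simultaneous convexification; see, e.g., \cite{Taw10,Bal13,DRT17}. In the absence of linear inequalities, convex hulls of sets given by few quadratic functions are described in~\cite{Yil09,Nie11,DMS22,BDS24}, and Xu and Pokutta~\cite{XP26} recently derived cutting planes from the joint range of two quadratic functions. Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{WKK20} obtain second-order cone descriptions when the set of multipliers with a convex Lagrangian is polyhedral. Our positive result combines a condition of this kind, imposed on each face, with a disjunction over faces as in~\cite{SD20}.

Our negative result borrows three ideas: the factorization of slack functions~\cite{GPT13}, the passage to lowest-order terms at a generic point~\cite{Sch18,Faw21}, and the use of the Horn form~\cite{HN63}, which also underlies \cite{BKT22} and \cite[Example 5.1]{Yil20}. The argument of~\cite{BKT22} rescales all variables of the Horn form independently, and these rescalings span a large space of quadratic forms. We show that rescaling along a single curve already gives an obstruction, which we detect by comparing three different orders of vanishing. Two auxiliary variables then turn this curve into a parabola, and a parabola spans only three quadratic forms.

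The remainder of the paper is arranged as follows. Section~\ref{notation} fixes notation and Section~\ref{prelim} collects the tools. Sections~\ref{sec_two} and~\ref{sec_three} treat two and three quadratic functions, respectively. Section~\ref{sec_cons} gives the consequences for convex relaxations, and Section~\ref{conc} states what remains open.

\subsection{Notation} \label{notation}

We write $\mathcal{S}^d$ for the real symmetric $d \times d$ matrices and $\mathcal{PSD}^d$ for the positive semidefinite ones. The trace inner product is $\langle \cdot,\cdot \rangle$, and $\|\cdot\|$ is the Frobenius norm. Inequalities between vectors hold componentwise. A quadratic function is a polynomial of degree at most two. Faces of polytopes are nonempty, and a polytope is a face of itself. For $v \in \R^2$ and $\alpha \in \mathbb{Z}^2_+$, we put $v^\alpha = v_1^{\alpha_1}v_2^{\alpha_2}$ and $|\alpha| = \alpha_1 + \alpha_2$.

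\section{Preliminaries} \label{prelim}

In this section, we recall the facts about conic representations and semialgebraic functions that we need. Both lemmas are essentially known, and we include short proofs.

\subsection{Representable Sets}

A set is \emph{semidefinite representable} if it is an affine image of the intersection of some $\mathcal{PSD}^d$ with an affine subspace. There is no restriction on $d$ or on the real coefficients. A set is \emph{second-order cone representable} if the same holds with a finite product of second-order cones in place of $\mathcal{PSD}^d$. The second class is contained in the first, and it includes all sets defined by finitely many convex quadratic inequalities. Each class is closed under finite intersections, affine images, Minkowski sums, and convex hulls of finite unions of compact members~\cite{BN01}.

We use standard properties of semialgebraic sets and functions~\cite{BCR98,vdD98}. Any set or function defined from semialgebraic data by a first-order formula is semialgebraic. This applies in particular to limits, derivatives, and square roots of positive semidefinite matrices. Every semialgebraic family of nonempty sets has a semialgebraic selection.

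The next lemma is a semialgebraic version of the factorization theorem of~\cite{GPT13}; see also~\cite{Sch18,Faw21}.

\begin{lemma} \label{factor}
Let $C$ be a nonempty semidefinite representable set, and let $(\ell_\theta)_{\theta \in \Theta}$ be a semialgebraic family of affine functions that are nonnegative on $C$. Then there are $d \geq 1$ and semialgebraic maps $U : \Theta \to \mathcal{S}^d$ and $V : C \to \mathcal{S}^d$ such that
\[
\ell_\theta(\zeta) = \|U(\theta) V(\zeta)\|^2, \qquad \theta \in \Theta, \quad \zeta \in C.
\]
\end{lemma}
\begin{proof}
Write $C = \pi(\mathcal{L} \cap \mathcal{PSD}^d)$, where $\pi$ is an affine map and $\mathcal{L}$ is an affine subspace. By passing to the smallest face of $\mathcal{PSD}^d$ that contains $\mathcal{L} \cap \mathcal{PSD}^d$, we may assume that $\mathcal{L}$ contains a positive definite matrix. By appending a $1 \times 1$ diagonal block, we may also assume that one diagonal entry equals $1$ throughout $\mathcal{L}$.

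Let $\theta \in \Theta$. By strong duality, there is $Z \in \mathcal{PSD}^d$ such that $\ell_\theta(\pi(Y)) - \inf_C \ell_\theta = \langle Z,Y \rangle$ for all $Y \in \mathcal{L}$. Adding the nonnegative number $\inf_C \ell_\theta$ to the appropriate diagonal entry of $Z$, we obtain $\ell_\theta(\pi(Y)) = \langle Z,Y \rangle$ on $\mathcal{L}$. Select such a matrix $Z(\theta)$ semialgebraically. Likewise, select $Y(\zeta) \in \mathcal{L} \cap \mathcal{PSD}^d$ with $\pi(Y(\zeta)) = \zeta$. The maps $U = Z^{1/2}$ and $V = Y^{1/2}$ have the required property.
\end{proof}

\subsection{Semialgebraic Functions}

We need Puiseux expansions that depend on parameters (cf.~\cite{Paw84}).

\begin{lemma} \label{puiseux}
Let $\varphi : \R^m \times (0,\infty) \to \R$ be semialgebraic, where $m \geq 0$. There are integers $N \geq 1$ and $M \geq 0$ and a nonzero polynomial $\Delta$ on $\R^m$ with the following property. If $\Delta(u^0) \neq 0$, then the function
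\[
(u,t) \mapsto t^M \varphi(u,t^N)
\]
agrees, for $u$ near $u^0$ and small $t > 0$, with a function that is real analytic near $(u^0,0)$. Each Taylor coefficient of this function at $(u^0,0)$ is a semialgebraic function of $u^0$.
\end{lemma}
\begin{proof}
There are nonzero polynomials $E(u,\rho)$ and $P(u,\rho,y)$ such that, wherever $\rho > 0$ and $E \neq 0$, the function $\varphi$ is continuous and $P(u,\rho,\varphi(u,\rho)) = 0$. We may assume that $P$ is squarefree, has degree $d \geq 1$ in $y$, and that its leading coefficient and its discriminant with respect to $y$ divide $E$. Write $E = \rho^j E_1$, where $\Delta(u) = E_1(u,0)$ is not the zero polynomial. Put $N = d!$ and $M = jN$.

Suppose that $\Delta(u^0) \neq 0$. Choose a complex polydisc $W \times D$ centered at $(u^0,0)$ such that $E_1$ has no zero on its closure. The roots of $P$ form an unramified covering of degree $d$ of $W \times (D \setminus \{0\})$, whose fundamental group is $\mathbb{Z}$. After the substitution $\rho = t^N$, they therefore split into $d$ holomorphic functions $y_i(u,t)$. The leading coefficient of $P$ divides $E$, so $t^M y_i$ is bounded and extends holomorphically across $t = 0$. By continuity, $\varphi(u,t^N)$ equals one and the same $y_i$ for all real $u \in W$ and small $t > 0$. This proves the first assertion. The Taylor coefficients are obtained by differentiating $t^M \varphi(u,t^N)$ and letting $t \downarrow 0$, so they are semialgebraic.
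\end{proof}

For finitely many functions, we may use common values of $N$, $M$, and $\Delta$. For $m = 0$, the lemma gives the usual convergent Puiseux expansion at $0$.

\section{Two Quadratic Functions} \label{sec_two}

In this section, we give a sufficient condition for second-order cone representability, and we observe that it always holds for $k \leq 2$.

For each face $F$ of $S$, define
\[
\Gamma_F = \left\{ \lambda \in \R^k : \lambda^T q \text{ is convex on } F \right\}.
\]
Thus $\lambda \in \Gamma_F$ if and only if the Hessian of $\lambda^T q$ is positive semidefinite on the linear subspace parallel to $F$. In particular, $\Gamma_F$ is a closed convex cone. We use the fact that a minimizer of a quadratic function on $S$ lies on a face on which the function is convex. The same second-order condition underlies \cite[Proposition 5.3]{Yil20}.

\begin{proposition} \label{polyhedral}
If $\Gamma_F$ is polyhedral for every face $F$ of the polytope $S$, then $H(S,q)$ is second-order cone representable.
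\end{proposition}
\begin{proof}
Write each $\Gamma_F$ as a finite intersection of closed halfspaces through the origin. The bounding hyperplanes of all these halfspaces, together with the coordinate hyperplanes, divide $\R^k$ into finitely many full-dimensional closed polyhedral cones, which we call cells. For each cell $\Lambda$ and each face $F$,
\begin{equation} \label{cell}
\Gamma_F \cap \operatorname{int} \Lambda \neq \emptyset \quad \Longrightarrow \quad \Lambda \subseteq \Gamma_F.
\end{equation}
Let $\mathcal{F}_\Lambda$ be the set of faces $F$ with $\Lambda \subseteq \Gamma_F$. It contains all vertices of $S$. Choose $\kappa$ such that $q(S) \subseteq [-\kappa,\kappa]^k$. If $\lambda^1,\ldots,\lambda^p$ generate $\Lambda$ and $F \in \mathcal{F}_\Lambda$, define
\[
C_{\Lambda,F} = \left\{ (x,y) \in F \times [-3\kappa,3\kappa]^k : (\lambda^i)^T q(x) \leq (\lambda^i)^T y, \quad i = 1,\ldots,p \right\}.
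\]
This set is compact and is defined by convex quadratic inequalities on the affine hull of $F \times \R^k$. It therefore suffices to prove that
\begin{equation} \label{formula}
H(S,q) = \bigcap_{\Lambda} \ \conv \bigcup_{F \in \mathcal{F}_\Lambda} C_{\Lambda,F}.
\end{equation}

Let $c^T x + \lambda^T y \geq \gamma$ be valid on $H(S,q)$, and let $\Lambda$ be a cell containing $\lambda$. On each $C_{\Lambda,F}$, we have $c^T x + \lambda^T y \geq c^T x + \lambda^T q(x) \geq \gamma$. Since $H(S,q)$ is compact and convex, it contains the right-hand side of~\eqref{formula}.

Conversely, fix a cell $\Lambda$, let $\Lambda^*$ be its dual cone, and put
\[
G = \conv \left\{ (x,q(x)) : x \in F, \ F \in \mathcal{F}_\Lambda \right\}.
\]
Let $c \in \R^n$ and $\lambda \in \operatorname{int} \Lambda$. A minimizer of $c^T x + \lambda^T q(x)$ on $S$ lies in the relative interior of some face $F$. The second-order necessary condition gives $\lambda \in \Gamma_F$, so $F \in \mathcal{F}_\Lambda$ by~\eqref{cell}. Hence $c^T x + \lambda^T y$ has the same minimum on $G$ as on $H(S,q)$. By continuity, this holds for every $\lambda \in \Lambda$.

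The set $G + (\{0\} \times \Lambda^*)$ is closed and convex, and any inequality $c^T x + \lambda^T y \geq \gamma$ that is valid on it has $\lambda \in \Lambda$. Consequently, this set contains $H(S,q)$. Each $(x,y) \in H(S,q)$ can thus be written as a convex combination
\[
(x,y) = \sum_j \theta_j \left(x^j, q(x^j) + d\right), \qquad x^j \in F_j \in \mathcal{F}_\Lambda, \quad d \in \Lambda^*.
\]
Here $d = y - \sum_j \theta_j q(x^j) \in [-2\kappa,2\kappa]^k$. Therefore $(x^j,q(x^j) + d) \in C_{\Lambda,F_j}$ for each $j$, which proves~\eqref{formula}.
\end{proof}

\begin{corollary} \label{two}
For every polytope $S$ and $k \leq 2$, the set $H(S,q)$ is second-order cone representable.
\end{corollary}
\begin{proof}
Every closed convex cone in $\R$ or $\R^2$ is polyhedral.
\end{proof}

If $k = 2$ and $S$ has $f$ faces, then there are $O(f)$ cells, so~\eqref{formula} involves $O(f^2)$ convex quadratic inequalities. This number can be exponential in $n$, as one would expect from the NP-hardness of (QP).

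\section{Three Quadratic Functions} \label{sec_three}

For $k = 3$, the cones $\Gamma_F$ can have curved boundaries. In this section, we show that the conclusion of Corollary~\ref{two} then fails even for semidefinite representations. We construct a family of valid inequalities, show that a related polynomial is not a sum of squares, and finally derive such a sum of squares from a hypothetical representation.

\subsection{A Family of Valid Inequalities}

Let $q = (q_1,q_2,q_3)$ be given by~\eqref{def_q}. For $\tau \in (0,1)$, define a quadratic form in $(r,x) \in \R \times \R^6$ by
\begin{equation} \label{def_Phi}
\begin{aligned}
\Phi_\tau(r,x) = {} & (r + \tau x_3 - x_4 - \tau x_6)^2 + (x_5 - \tau x_1)^2 + (x_6 - \tau x_5 + \tau x_2)^2 \\
& + \tau^2 \left( x_3x_6 + x_2x_4 + x_4^2 \right).
\end{aligned}
\end{equation}
Expanding the squares gives
\begin{equation} \label{parabola}
\Phi_\tau(0,x) = (1 - \tau^2)\, q_1(x) + \tau^2 q_2(x) + \tau\, q_3(x).
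\end{equation}

The origin of~\eqref{def_Phi} is as follows. Put $(u_1,u_2,u_3,u_4) = (\tau^3x_1,\tau^2x_2,\tau x_3,x_4)$. On the subspace where the second and third squares vanish, $\Phi_\tau$ equals
\[
(r - u_1 + u_2 + u_3 - u_4)^2 + (u_1u_3 + u_2u_4 - u_2u_3) + \tau^2u_4^2.
\]
If the middle bracket is multiplied by $4$ and the last term is dropped, this is the Horn form. The variables $x_5$ and $x_6$ lower the degree in $\tau$ from six to two.

\begin{lemma} \label{nonneg}
If $\tau \in (0,1)$, $r \geq 0$, and $x \in \R^4_+ \times \R^2$, then $\Phi_\tau(r,x) \geq 0$.
\end{lemma}
\begin{proof}
If $x_6 \geq 0$, then every term in~\eqref{def_Phi} is nonnegative. Suppose that $x_6 < 0$, and put
\[
\beta = -\tau x_6 > 0, \quad \gamma = \tau x_3 - x_4, \quad \delta_1 = x_5 - \tau x_1, \quad \delta_2 = x_6 - \tau x_5 + \tau x_2.
\]
Since $x_1 \geq 0$, we have $\tau x_2 = \tau^2 x_1 - x_6 + \tau\delta_1 + \delta_2 \geq -x_6 + \tau\delta_1 + \delta_2$. Multiplying by $\tau x_4 \geq 0$ and adding $\tau^2 x_3x_6 = -\beta\tau x_3$, we obtain
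\[
\tau^2 (x_3x_6 + x_2x_4) \geq -\beta\gamma + \tau x_4 (\tau\delta_1 + \delta_2).
\]
Therefore,
\[
\Phi_\tau(r,x) \geq \left[ (r + \beta + \gamma)^2 - \beta\gamma \right] + \left(\delta_1 + \tfrac{\tau^2 x_4}{2}\right)^2 + \left(\delta_2 + \tfrac{\tau x_4}{2}\right)^2 + \tfrac{3 - \tau^2}{4}\,\tau^2 x_4^2.
\]
The square bracket is clearly nonnegative if $\gamma \leq 0$. If $\gamma > 0$, it is at least $(\beta + \gamma)^2 - \beta\gamma > 0$.
\end{proof}

For $a \in \R^2$, write $\bar{a} = (0,0,0,0,a_1,a_2)$. For $\tau \in (0,1)$ and $r > 0$, define
\begin{equation} \label{def_ell}
\ell_{\tau,r,a}(x,y) = (1 - \tau^2)\, y_1 + \tau^2 y_2 + \tau\, y_3 + \left[ \Phi_\tau(r,x - \bar{a}) - \Phi_\tau(0,x) \right].
\end{equation}
The bracket is affine in $x$, so $\ell_{\tau,r,a}$ is affine. By~\eqref{parabola},
\begin{equation} \label{slack}
\ell_{\tau,r,a}(x,q(x)) = \Phi_\tau(r,x - \bar{a}).
\end{equation}
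The coefficients of $y$ in~\eqref{def_ell} are positive. Lemma~\ref{nonneg} thus shows that, for every $S \subseteq \R^4_+ \times \R^2$,
\begin{equation} \label{valid}
\ell_{\tau,r,a} \geq 0 \quad \text{on} \quad H^+(S,q) := H(S,q) + (\{0\} \times \R^3_+).
\end{equation}

We will evaluate $\Phi_\tau$ along
\[
\xi(\eps) = (1,\eps,\eps^3,\eps^6) \in \R^4, \qquad v(\tau,\eps) = (\tau,\ \tau^2 - \tau\eps) \in \R^2.
\]
At $x = (\xi(\eps),v(\tau,\eps))$, the second and third squares in~\eqref{def_Phi} vanish, and
\begin{equation} \label{restricted}
\Phi_\tau\big(r,(\xi(\eps),v(\tau,\eps))\big) = (r - p)^2 + s,
\end{equation}
where
\begin{equation} \label{def_ps}
p = \tau^3 - \tau^2\eps - \tau\eps^3 + \eps^6, \qquad s = \tau^4\eps^3 - \tau^3\eps^4 + \tau^2\eps^7 + \tau^2\eps^{12}.
\end{equation}

\subsection{An Obstruction to Sums of Squares}

For $N \geq 1$, let $\mathcal{R}_N$ be the ring of formal series $h = \sum h_{ij} \tau^i \eps^j$ with real coefficients whose exponents belong to $\frac{1}{N}\mathbb{Z}$ and are bounded below. For a pair $\omega = (\omega_1,\omega_2)$ of positive integers, define
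\[
\ord_\omega h = \min \{ \omega_1 i + \omega_2 j : h_{ij} \neq 0 \}, \qquad \ord_\omega 0 = +\infty.
\]
The initial form $\ini_\omega h$ is the sum of the finitely many terms that attain this minimum. The order of a product is the sum of the orders, and
\begin{equation} \label{superadd}
\ord_{\omega + \omega'} h \geq \ord_\omega h + \ord_{\omega'} h.
\end{equation}
Since the coefficients are real, lowest-order terms do not cancel in a sum of squares. Hence a sum of squares of elements that are not all zero is nonzero, and its initial form is nonnegative for $\tau,\eps > 0$.

\begin{lemma} \label{notsos}
Let $p$ and $s$ be given by~\eqref{def_ps}. For every $N \geq 1$, the polynomial $(z^N - p)^2 + s$ is not a sum of squares in $\mathcal{R}_N[z,z^{-1}]$.
\end{lemma}
\begin{proof}
We use three weights, the third being the sum of the first two:
\[
\begin{array}{c|c|c|l}
\omega & \ord_\omega p & \ord_\omega s & \text{initial form used below} \\ \hline
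(1,1) & 3 & 7 & \ini_\omega p = \tau^3 - \tau^2\eps \\
(3,1) & 6 & 13 & \ini_\omega p = \eps^6 - \tau\eps^3 \\
(4,2) & 10 & 20 & \ini_\omega s = -\tau^3\eps^4
\end{array}
\]
Suppose that $(z^N - p)^2 + s = \sum_j g_j^2$. By considering the lowest power of $z$, we see that no $g_j$ contains a negative power of $z$. Dividing $g_j$ by the monic polynomial $z^N - p$, we find $h_{jk} \in \mathcal{R}_N$ such that
\begin{equation} \label{congr}
s \equiv \sum_j \Big( \sum_{k=0}^{N-1} h_{jk} z^k \Big)^2 \pmod{z^N - p}.
\end{equation}
Reducing the right-hand side and comparing the coefficients of $z^0$ gives
\begin{equation} \label{split}
s = \sigma + p\,\nu, \qquad \text{where} \quad \sigma = \sum_j h_{j0}^2, \quad \nu = \sum_j \sum_{k=1}^{N-1} h_{jk} h_{j,N-k}.
\end{equation}

Let $\omega \in \{(1,1),(3,1)\}$, and put
\begin{equation} \label{def_m}
m = \min_{j,k} \Big( \ord_\omega h_{jk} + \frac{k}{N} \ord_\omega p \Big).
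\end{equation}
This number is finite because $s \neq 0$. We claim that $2m \geq \ord_\omega s$.

Let $\hat{p}(\alpha)$ be the value of $\ini_\omega p$ at $(\tau,\eps) = (\alpha,1)$. Thus $\hat{p}(\alpha)$ is either $\alpha^2(\alpha - 1)$ or $1 - \alpha$. In both cases, $\hat{p}$ has a simple zero at $\alpha = 1$ and is positive on an open interval $J \subset (0,\infty)$ with endpoint $1$. For $\alpha \in J$, the substitution $\tau = \alpha t^{\omega_1}$, $\eps = t^{\omega_2}$ is a ring homomorphism from $\mathcal{R}_N$ to the field $\R((t^{1/N}))$ of formal Laurent series. In this field, the image of $p$ has an $N$th root
\[
z = t^{(\ord_\omega p)/N} \left( \hat{p}(\alpha)^{1/N} + O(t) \right).
\]
With this value of $z$, the congruence~\eqref{congr} becomes an equality in $\R((t^{1/N}))$. The $j$th inner sum in~\eqref{congr} equals $c_j(\alpha)\, t^m$ plus terms of higher order, where
\[
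c_j(\alpha) = \sum_{k=0}^{N-1} \hat{h}_{jk}(\alpha)\, \hat{p}(\alpha)^{k/N}.
\]
Here $\hat{h}_{jk}(\alpha)$ is the value of $\ini_\omega h_{jk}$ at $(\alpha,1)$ if $(j,k)$ attains the minimum in~\eqref{def_m}, and $\hat{h}_{jk} = 0$ otherwise.

If $(j,k)$ attains the minimum, then $\hat{h}_{jk}$ is analytic on $(0,\infty)$. It is not identically zero, because distinct terms of an initial form have distinct exponents of $\tau$. As $\alpha \to 1$ within $J$, the $k$th summand of $c_j$ is therefore asymptotic to a nonzero multiple of $|\alpha - 1|^{i + k/N}$ for some integer $i$. These exponents are distinct for distinct $k \in \{0,\ldots,N-1\}$, so the summands cannot cancel. Thus $c_j(\alpha) \neq 0$ for some $j$ and some $\alpha \in J$. For this $\alpha$, the right-hand side of~\eqref{congr} has order exactly $2m$ in $t$, whereas the left-hand side has order at least $\ord_\omega s$. This proves the claim.

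By~\eqref{split}, \eqref{def_m}, and the claim,
\[
\ord_\omega \nu \geq 2m - \ord_\omega p \geq \ord_\omega s - \ord_\omega p.
\]
Hence $\ord_{(1,1)} \nu \geq 4$ and $\ord_{(3,1)} \nu \geq 7$. By~\eqref{superadd}, $\ord_{(4,2)} \nu \geq 11$, so that
\[
\ord_{(4,2)} (p\,\nu) \geq 21 > 20 = \ord_{(4,2)} s.
\]
It now follows from~\eqref{split} that $\ini_{(4,2)} \sigma = -\tau^3\eps^4$. This is impossible, since $\sigma$ is a sum of squares.
\end{proof}

\subsection{Nonexistence of Semidefinite Representations}

We consider polytopes $S \subset \R^4_+ \times \R^2$ that satisfy the following condition.
\begin{itemize}
\item[(T)] There are $\eps_0 > 0$ and a nonempty open set $\Omega \subset \R^2$ such that, for each $\eps \in (0,\eps_0)$ and $a \in \Omega$, we have $(\rho\,\xi(\eps), a + v) \in S$ for all sufficiently small $\rho > 0$ and $v \in \R^2$.
\end{itemize}
The cube $[0,1]^6$ satisfies (T) with $\eps_0 = 1$ and $\Omega = (0,1)^2$.

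\begin{proposition} \label{sandwich}
Let $S \subset \R^4_+ \times \R^2$ be a polytope satisfying (T), and let $q$ be given by~\eqref{def_q}. Then no set $C$ with $H(S,q) \subseteq C \subseteq H^+(S,q)$ is semidefinite representable.
\end{proposition}
\begin{proof}
Suppose that such a set $C$ is semidefinite representable. By~\eqref{slack}, \eqref{valid}, and Lemma~\ref{factor}, there are semialgebraic matrix-valued maps $U$ and $V$ such that
\begin{equation} \label{fact}
\Phi_\tau(r,x - \bar{a}) = \| U(\tau,r,a)\, V(x) \|^2, \qquad \tau \in (0,1), \quad r > 0, \quad a \in \R^2, \quad x \in S.
\end{equation}
We extend $U$ and $V$ by zero outside their domains.

Apply Lemma~\ref{puiseux} to the entries of $V(\rho\,\xi(\eps),u)$, regarded as functions of $\rho > 0$ with parameters $(\eps,u) \in \R \times \R^2$. This yields a nonzero polynomial $\Delta(\eps,u)$. Since $\Omega$ is open, we can fix $a \in \Omega$ such that $\Delta(\cdot,a)$ is not the zero polynomial. Then $\Delta(\eps,a) \neq 0$ for all small $\eps > 0$. Next, apply Lemma~\ref{puiseux} to the entries of $U(\tau,r,a)$, regarded as functions of $r > 0$ with parameter $\tau$. We obtain integers $N$ and $M$ and a number $0 < \delta < \min\{1,\eps_0\}$ such that, for all $\tau,\eps \in (0,\delta)$,
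\begin{align*}
U(\tau,r,a) &= \sum_{i \geq -M} U_i(\tau)\, r^{i/N}, \\
V(\rho\,\xi(\eps),a + v) &= \sum_{j \geq -M} \ \sum_{\alpha \in \mathbb{Z}^2_+} V_{j\alpha}(\eps)\, \rho^{j/N} v^\alpha.
\end{align*}
All coefficients $U_i$ and $V_{j\alpha}$ are semialgebraic functions of one variable. The series converge absolutely for small $r,\rho > 0$ and small $v$, where the required smallness may depend on $\tau$ and $\eps$.

Fix $\tau,\eps \in (0,\delta)$ and $z > 0$. For $t > 0$, put
\[
r = t z^N, \qquad x = \big( t\,\xi(\eps),\ a + t\,v(\tau,\eps) \big).
\]
By (T), we have $x \in S$ for small $t$. Since $\Phi_\tau$ is a quadratic form, \eqref{restricted} and~\eqref{fact} give, for small $t > 0$,
\[
t^2 \left[ (z^N - p)^2 + s \right] = \Big\| \sum_{d \geq -2M} t^{d/N} G_d \Big\|^2,
\]
where
\[
G_d = \sum_{i + j + N|\alpha| = d} U_i(\tau)\, V_{j\alpha}(\eps)\, v(\tau,\eps)^\alpha\, z^i.
\]
The left-hand side is $O(t^2)$, so $G_d = 0$ for $d < N$. Dividing by $t^2$ and letting $t \downarrow 0$, we obtain
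\begin{equation} \label{sos}
(z^N - p)^2 + s = \| G_N \|^2, \qquad \tau,\eps \in (0,\delta), \quad z > 0.
\end{equation}

The sum that defines $G_N$ is finite, and its index set does not depend on $(\tau,\eps,z)$. Each entry of $G_N$ is therefore a Laurent polynomial in $z$ whose coefficients are finite sums of products $\varphi(\tau)\psi(\eps)$ of univariate semialgebraic functions. Expand these finitely many functions in convergent Puiseux series at $0$, with a common denominator $N'$ that is a multiple of $N$. Since~\eqref{sos} holds for all small positive $\tau$ and $\eps$ and all $z > 0$, it is an identity in $\mathcal{R}_{N'}[z,z^{-1}]$. Replacing $z$ by $z^{N'/N}$ expresses $(z^{N'} - p)^2 + s$ as a sum of squares in this ring, contrary to Lemma~\ref{notsos}.
\end{proof}

The next lemma shows that (T) can always be achieved by a choice of coordinates.

\begin{lemma} \label{coordinates}
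Every six-dimensional polytope is affinely isomorphic to a polytope $S \subset \R^4_+ \times \R^2$ that satisfies (T).
\end{lemma}
\begin{proof}
Choose faces $F_2 \subset F_3 \subset \cdots \subset F_6 = S$ with $\dim F_j = j$. For $i = 1,\ldots,4$, choose an affine function $\eta_i \geq 0$ on $S$ whose zero set in $S$ is $F_{i+1}$, and a point $w^i \in F_{i+2} \setminus F_{i+1}$. Then $\eta_i(w^i) > 0$ and $\eta_j(w^i) = 0$ for $j > i$, and every $\eta_i$ vanishes on $F_2$. Hence there is an affine coordinate system in which $x_i = \eta_i$ for $i \leq 4$. In these coordinates, $S \subset \R^4_+ \times \R^2$, and the relative interior of $F_2$ is $\{0\} \times \Omega$ for a nonempty open set $\Omega \subset \R^2$.

The system $\sum_{i=1}^4 \mu_i \eta_j(w^i) = \xi_j(\eps)$, $j = 1,\ldots,4$, is triangular. Back substitution gives $\mu_j = \xi_j(\eps)(1 + O(\eps))/\eta_j(w^j)$, which is positive for all small $\eps > 0$. Fix such an $\eps$ and $a \in \Omega$, and put $\mu = \sum_i \mu_i$. For small $\rho > 0$ and small $v$, we can write
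\[
(\rho\,\xi(\eps), a + v) = \sum_{i=1}^4 \rho\mu_i w^i + (1 - \rho\mu)\,(0,a'),
\]
where $a' \to a$ as $(\rho,v) \to 0$. Once $a' \in \Omega$, this is a convex combination of points of $S$.
\end{proof}

We can now state the main result.

\begin{theorem} \label{main}
Let $S$ be a polytope of dimension at least six, and let $k \geq 1$. The following are equivalent.
\begin{enumerate}
\item $H(S,q)$ is second-order cone representable for every vector $q$ of $k$ quadratic functions.
\item $H(S,q)$ is semidefinite representable for every vector $q$ of $k$ quadratic functions.
\item $k \leq 2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The third statement implies the first by Corollary~\ref{two}, and the first implies the second. Let $k \geq 3$, and let $F$ be a six-dimensional face of $S$. By Lemma~\ref{coordinates} and Proposition~\ref{sandwich}, there are three quadratic functions on the affine hull of $F$ whose joint hull over $F$ is not semidefinite representable. Extend them to quadratic functions on $\R^n$, and append $k - 3$ zero functions to obtain $q$. Since $F$ is a face,
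\[
H(F,q) = H(S,q) \cap (F \times \R^k).
\]
Therefore $H(S,q)$ is not semidefinite representable, and the second statement fails.
\end{proof}

\section{Consequences for Convex Relaxations} \label{sec_cons}

In this section, we apply our results first to relaxations of (QP) and then to problems with quadratic constraints.

\subsection{Feasibility Preserving Relaxations}

Suppose that $S = \{x \in \R^n_+ : Ax = b\}$ is a polytope, and put $\widehat{A} = [\,b, -A\,]^T [\,b, -A\,]$. The feasibility preserving relaxations of~\cite{Yil20} have the form
\[
\ell_{\mathcal{K}} = \min \left\{ \langle Q,X \rangle + 2c^T x : Y = \begin{bmatrix} 1 & x^T \\ x & X \end{bmatrix} \in \mathcal{K}, \quad \langle \widehat{A},Y \rangle = 0 \right\}.
\]
Here $\mathcal{K}$ is a closed convex cone of positive semidefinite matrices with nonnegative first row that contains all completely positive matrices. Minimizing over $X$ alone, for fixed $x$, defines a convex underestimator of the objective function on $S$.

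Given $Q_1,Q_2 \in \mathcal{S}^n$, let $q = (x^TQ_1x, x^TQ_2x)$. By Corollary~\ref{two}, the valid constraint $(x,\langle Q_1,X \rangle,\langle Q_2,X \rangle) \in H(S,q)$ can be imposed with second-order cones. Once it is added, the underestimator equals the convex envelope for every $c$ and every $Q$ in the span of $Q_1$ and $Q_2$. No semidefinite strengthening achieves this for three matrices in general.

\begin{corollary} \label{cor_cones}
Suppose that $\dim S \geq 6$. There are $Q_1,Q_2,Q_3 \in \mathcal{S}^n$ with the following property. For every semidefinite representable cone $\mathcal{K}$ as above, there are $Q \in \operatorname{span}\{Q_1,Q_2,Q_3\}$ and $c \in \R^n$ such that $\ell_{\mathcal{K}} < \ell^*$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}, choose $q = (q_1,q_2,q_3)$ such that $H(S,q)$ is not semidefinite representable. Adding affine functions to the $q_i$ changes $H(S,q)$ by an affine isomorphism, so we may assume that $q_i(x) = x^TQ_ix$. Let $C$ be the image of the feasible region of the relaxation under
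\[
Y \mapsto \big(x,\langle Q_1,X \rangle,\langle Q_2,X \rangle,\langle Q_3,X \rangle\big).
\]
Then $C$ is semidefinite representable and contains $H(S,q)$, so the inclusion is strict. A linear function $2c^Tx + \lambda^Ty$ that strictly separates a point of $C$ from $H(S,q)$ gives $\ell_{\mathcal{K}} < \ell^*$ for $Q = \sum_i \lambda_iQ_i$.
\end{proof}

The cone $\mathcal{K}$ may depend on $S$ and on $Q_1,Q_2,Q_3$. The proof applies equally to any finite level of a semidefinite hierarchy whose constraints do not depend on the objective function.

\subsection{Quadratic Constraints}

Let $q$ be given by~\eqref{def_q}. The form $q_1$ is convex, and so is
\[
q_2(x) = x_1^2 + \tfrac{3}{8}x_2^2 + \tfrac{7}{8}x_3^2 + 2\left(x_4 + \tfrac{x_2}{4}\right)^2 + 2\left(x_5 - \tfrac{x_2}{2}\right)^2 + 2\left(x_6 - \tfrac{x_3}{4}\right)^2.
\]
Moreover, $|q_i| \leq 10$ on $[0,1]^6$ for $i = 1,2,3$.

\begin{corollary} \label{cor_qcqp}
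The following sets are not semidefinite representable.
\begin{enumerate}
\item The epigraph of the convex envelope of $q_3$ on the compact convex set
\[
T = \left\{ (x,y_1,y_2) \in [0,1]^6 \times [0,10]^2 : q_1(x) \leq y_1, \quad q_2(x) \leq y_2 \right\}.
\]
\item The convex hull of $\left\{ (x,y) \in [0,1]^6 \times [-10,10]^3 : q_i(x) \leq y_i, \ i = 1,2,3 \right\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first set equals $\conv \{ (x,y) : (x,y_1,y_2) \in T, \ y_3 \geq q_3(x) \}$. Both sets therefore lie between $H(S,q)$ and $H^+(S,q)$ for $S = [0,1]^6$, and Proposition~\ref{sandwich} applies.
\end{proof}

One constraint of the type appearing in $T$ is not enough. Indeed, let $S$ be any polytope, let $g = (g_1,g_2)$ be any two quadratic functions, and let $\kappa \geq \max_S g_1$. The epigraph of the convex envelope of $g_2(x)$ on the convex hull of $\{(x,y_1) : x \in S, \ g_1(x) \leq y_1 \leq \kappa\}$, generated by the values of $g_2$ on this set, is
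\[
\left( H(S,g) + (\{0\} \times \R^2_+) \right) \cap \{ y_1 \leq \kappa \}.
\]
It is second-order cone representable by Corollary~\ref{two}.

\section{Concluding Remarks} \label{conc}

We have shown that two quadratic functions on a polytope can always be convexified simultaneously with second-order cones, and that three cannot in general be convexified even with semidefinite cones. For the functions~\eqref{def_q} on the cube, each linear combination has a second-order cone representable convex envelope, and each pair has a second-order cone representable joint hull. The obstruction appears only when a single relaxation must be exact for the whole parabola~\eqref{parabola} of Hessians.

Two questions remain open. First, every joint hull is semidefinite representable in dimension at most three~\cite{AB10}, whereas our example has dimension six. We do not know whether three quadratic functions give a counterexample in dimension four or five. Second, the convex hull of the intersection of a polytope with one quadratic constraint is always representable~\cite{SD20}, and Corollary~\ref{cor_qcqp} rules this out for three constraints. For two constraints, Corollary~\ref{two} covers those of the form $q_1(x) = y_1$, $q_2(x) = y_2$, where $y$ is not otherwise restricted. The case of two arbitrary quadratic constraints is not decided here.

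\end{document}
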